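# A Quasi-Polynomial Smoothed Bound on the Number of Subproblems for Exact B-Stationarity under Uniform MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid and active-set methods for a mathematical program with complementarity constraints (MPCC) guess which constraints vanish and solve the resulting nonlinear program. We ask how many guesses are needed to reach an exact B-stationary point. We assume a compact feasible region, $m$ affine complementarity pairs, a uniform MPCC-LICQ, a known feasible point and globally solved subproblems. The objective is perturbed by a Gaussian linear term with standard deviation $\sigma\le1$. Let $N$ bound the dimension, the size and regularity constants of the problem, and $1/\sigma$. We give a randomized continuation algorithm that, with probability at least $1-1/N$, finds an exact B-stationary point of the perturbed problem after $N^{O(1+\log m/\log\log N)}$ subproblems. For convex data the subproblems are convex and the output is a local minimizer. For affine constraints and a linear or concave objective, polynomially many subproblems suffice. Without the perturbation, methods of this type need exponentially many subproblems or evaluations, even when $N$ is polynomial in $m$.

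**Key Words.** mathematical program with complementarity constraints, B-stationarity, active set identification, finite termination, smoothed analysis, random walk.

## 1 Introduction

Complementarity constraints arise when an equilibrium or a lower-level optimization problem is part of a model. We study the problem

$$
\begin{aligned}
\min\quad & f_c(z):=f(z)+c^Tz\\
\text{s.t.}\quad & g(z)\le 0,\ h(z)=0,\\
& G(z)\ge0,\ H(z)\ge0,\ G(z)^TH(z)=0,
\end{aligned}\tag{$P_c$}
$$

where $f,g,h$ are continuously differentiable on $\Re^n$ and $G,H:\Re^n\to\Re^m$ are affine. Slack variables bring any MPCC to this form, and the linear term then acts on the slacks too.

The feasible region is a union of $2^m$ branches. Lin and Fukushima [13] proposed to compute an exact B-stationary point from finitely many ordinary nonlinear programs. They follow the smoothing method of [9], guess which of the $G_i$ and $H_i$ vanish, solve the program in which this guess is imposed, and test the signs of its multipliers. A few guesses sufficed in their experiments. Their analysis is asymptotic and does not bound this number.

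Nurkanović and Leyffer [14] have since proved finite termination of a hybrid method under MPCC-MFCQ. Methods with B-stationary limit points are known for linear constraints under a uniform LICQ [10], for bound constraints [6, 12], and for linear and quadratic problems with random choices of branches [11]. The identification bounds in [18] depend on the distance between the solution set and the faces that miss it. Penalty methods can also terminate finitely [4], but they use second-order points of subproblems that are nonconvex even for convex data. We know of no published quasi-polynomial bound on the number of guesses.

We prove such a bound in the smoothed model of Spielman and Teng [17]. The function $f$ and the constraints are arbitrary, subject to the regularity conditions of Definition 2.3, which include a uniform LICQ. The vector $c$ is Gaussian. The method receives $f_c$ and a feasible point, solves its subproblems globally, and must find an exact B-stationary point of this particular problem $(P_c)$. Suppose that the dimension, the regularity constants and the inverse noise level are polynomial in $m$. Then our results are as follows.

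- With high probability, $m^{O(\log m/\log\log m)}$ subproblems suffice (Theorem 3.1).
- For affine constraints and concave $f$, polynomially many suffice (Theorem 4.1).
- Without the perturbation, exponentially many subproblems or evaluations are needed (Proposition 4.1).

Theorem 3.1 assumes no strict complementarity, second-order condition or error bound.

Nondegeneracy properties of MPCCs are generic [16], but this does not yield the theorem. A union bound over all branches guarantees only exponentially small margins. Isolation arguments, as in [5], give better margins at the global minimizer, which a local method need not find. The smoothed bounds for local max-cut [3, 8] concern moves of unit length, whereas a change of branch may move the solution arbitrarily little.

Our algorithm moves the linear term along a random walk that ends at $c$, and it remembers all points found on the way. Random-walk perturbations were used by Devroye, Lugosi and Neu [7] to make the leader in online optimization change rarely. We show that the iterates typically move at a rate comparable to that of the walk, on every time scale. Over a time window, only the nearly degenerate pairs can therefore affect which subproblem the iterate solves. If there are $w$ of them, a union bound over $2^w$ subproblems suffices. The fresh noise in the window then leaves only about $w/\log N$ nearly degenerate pairs at the next finer scale. Thus the undecided set shrinks, much as in the index subtraction strategy of [13], until it is empty.

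Section 2 fixes the assumptions. Section 3 presents the algorithm and proves the main theorem. Section 4 contains the two complementary results. Throughout, $\mathcal F$ is the feasible region of $(P_c)$, $\|\cdot\|$ is the Euclidean norm, and $\mathcal N(\bar c,\nu^2I)$ is the Gaussian distribution with mean $\bar c$ and covariance $\nu^2I$.

## 2 Preliminaries

List the components of $-g,h,G,H$ as $a_k$, $k\in\mathcal K$, so that every $a_k$ is nonnegative on $\mathcal F$. Let $\mathcal C\subseteq\mathcal K$ consist of the $2m$ indices belonging to $G$ and $H$. For $k\in\mathcal C$, let $k'$ be the other index of the same pair.

**Definition 2.1** A point $z\in\mathcal F$ is *B-stationary* for $(P_c)$ if $\nabla f_c(z)^Td\ge0$ for every $d$ in the tangent cone of $\mathcal F$ at $z$. The *MPCC-LICQ* holds at $z$ if the vectors $\nabla a_k(z)$ with $a_k(z)=0$ are linearly independent.

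**Definition 2.2** A set $A\subseteq\mathcal C$ is a *selection* if it contains at least one index of each pair, and a *branch* if it contains exactly one. Two branches are *adjacent* if they differ in exactly one pair. The subproblem of a selection $A$ is

$$
\begin{aligned}
\min\quad & f_c(z)\\
\text{s.t.}\quad & g(z)\le0,\ h(z)=0,\\
& a_k(z)=0\ \ (k\in A),\qquad a_k(z)\ge0\ \ (k\in\mathcal C\setminus A).
\end{aligned}\tag{$P(A,c)$}
$$

Its feasible region is denoted by $\mathcal F_A$ and its optimal value by $v(A,c)$, with $v(A,c)=+\infty$ if $\mathcal F_A=\emptyset$.

These are the subproblems used in [13]. A *solution* of $P(A,c)$ always means a global minimizer. If $f$ and the components of $g$ are convex and $h$ is affine, every subproblem is a convex program.

**Definition 2.3** Let $N\ge16$ be an integer. The data are *$N$-regular* if $1\le m\le n\le N$, $\mathcal F\ne\emptyset$, and the following hold at every $z\in\mathcal F$.

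**A1:** $\|z\|$, $|f(z)|$ and $\|\nabla f(z)\|$ are at most $N$, and $\|\nabla a_k(z)\|\le1$ for all $k$.

**A2:** $\nabla f$ and all $\nabla a_k$ are $N$-Lipschitz on the closed ball of radius $1/N$ about $z$.

**A3:** With $\mathcal K(z):=\{k\mid a_k(z)\le1/N\}$, every vector $u$ supported on $\mathcal K(z)$ satisfies
$$\Big\|\sum_k u_k\nabla a_k(z)\Big\|\ge\|u\|/N .$$

Condition A3 is a quantitative uniform LICQ of the kind used in [10]. It implies $|\mathcal K(z)|\le n$. The conditions become weaker as $N$ grows. If the data are twice continuously differentiable, $\mathcal F$ is nonempty and compact, and the MPCC-LICQ holds on $\mathcal F$, then a compactness argument shows that they hold for some $N$ after the constraints are scaled. We assume $N$-regularity from now on.

If $z$ solves $P(A,c)$, there is a unique multiplier vector $\lambda$ with

$$
\nabla f(z)+c=\sum_k\lambda_k\nabla a_k(z),\qquad \lambda_k=0\ \text{ if } a_k(z)>0. \tag{2.1}
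$$

It is determined by $z$ and $c$ alone, and $\lambda_k\ge0$ for every inequality constraint of $P(A,c)$. Under the MPCC-LICQ, B-stationarity is equivalent to strong stationarity [15]. Hence such a point $z$ is B-stationary if and only if

$$
\lambda_k\ge0\quad\text{for all } k\in\mathcal C \text{ with } a_k(z)=a_{k'}(z)=0. \tag{2.2}
$$

If $\mathcal F_A\neq\emptyset$, then $v(A,\cdot)$ is finite and concave, and every solution of $P(A,c)$ is a supergradient at $c$. Since a concave function is differentiable almost everywhere, the solution is unique for almost every $c$.

**Lemma 2.1** *Let $z\in\mathcal F$ and $\|c\|\le N$. Suppose that $\nabla f(z)+c=\sum_k\lambda_k\nabla a_k(z)$ with $\lambda$ supported on $\mathcal K(z)$.*

*(i) The gradient of $\mathcal L:=f_c-\sum_k\lambda_ka_k$ is $N^4$-Lipschitz on the ball of radius $1/N$ about $z$.*

*(ii) Let $u$ be supported on $\mathcal K(z)$, with $\|u\|\le N^{-4}$. Then there is a point $\tilde z$ such that $a_k(\tilde z)=a_k(z)+u_k$ for $k\in\mathcal K(z)$, $a_k(\tilde z)>0$ for all other $k$, and*
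$$f_c(\tilde z)\le f_c(z)+\lambda^Tu+2N^6\|u\|^2 .$$

*Proof:* By A1 and A3, $\|\lambda\|\le2N^2$, so $\|\lambda\|_1\le2N^{5/2}$. Part (i) follows from A2 and $N(1+2N^{5/2})\le N^4$.

For (ii), let $a:=(a_k)_{k\in\mathcal K(z)}$ and let $M$ be its Jacobian at $z$. By A3, $M$ has a right inverse $B$ with $\|B\|\le N$. Put $e(d):=a(z+d)-a(z)-Md$. For $\|d\|\le2N\|u\|$, A2 gives
$$\|e(d)\|\le\tfrac12N^{3/2}\|d\|^2\le2N^{7/2}\|u\|^2\le\|u\| .$$
Thus $d\mapsto B(u-e(d))$ maps the ball of radius $2N\|u\|$ into itself, and it has a fixed point $d$ by Brouwer's theorem.

The point $\tilde z:=z+d$ satisfies $a(\tilde z)=a(z)+u$. Every other $a_k$ changes by at most $2\|d\|<1/N$ and stays positive. Since $\nabla\mathcal L(z)=0$, part (i) gives $\mathcal L(\tilde z)\le\mathcal L(z)+\frac12N^4\|d\|^2$, which implies the stated inequality. $\square$

## 3 A Random Continuation Algorithm for MPCC

In this section $c\sim\mathcal N(0,\sigma^2I)$ with $1/N\le\sigma\le1$.

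### 3.1 The algorithm

The input consists of the problem $(P_c)$, a point $\bar z\in\mathcal F$ that does not depend on $c$, the number $N$, and a positive integer $T$. Ties are broken by fixed rules.

**Algorithm R:**

**Step 0:** Put $\delta:=N^{-3}T^{-1/2}$. Draw $\ell$ uniformly from $\{T,\dots,2T-1\}$, and draw independent vectors $\xi_1,\dots,\xi_\ell\sim\mathcal N(0,\delta^2I)$. Define
$$c_t:=c-(\xi_{t+1}+\dots+\xi_\ell),\qquad t=0,\dots,\ell .$$
Set $Z:=\{\bar z\}$ and $t:=0$.

**Step 1:** Find a point of $Z$ with the smallest value of $f_{c_t}$, and choose a branch $S_t$ such that $\mathcal F_{S_t}$ contains it.

**Step 2:** Compute a solution $z^t$ of $P(S_t,c_t)$. If $t=\ell$, go to Step 4.

**Step 3:** Solve $P(S,c_t)$ for each feasible branch $S$ adjacent to $S_t$. Add these solutions and $z^t$ to $Z$. Set $t:=t+1$ and go to Step 1.

**Step 4:** If $z^\ell$ satisfies (2.2), return it. Otherwise report failure.

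The algorithm does not need $f$ and $c$ separately, because $f_{c_t}-f_c$ is a known linear function. Since $c_\ell=c$, every returned point is exactly B-stationary for $(P_c)$. At most $2(m+1)T$ subproblems are treated, infeasible ones included.

### 3.2 Behavior along the random walk

We analyze a slightly different experiment, which we call the *forward process*. In it, $c_0\sim\mathcal N(0,\sigma^2I)$ and $c_t=c_0+\xi_1+\dots+\xi_t$ with independent increments $\xi_t\sim\mathcal N(0,\delta^2I)$. Steps 1–3 are carried out for all $t\ge0$ without stopping, and $\ell$ is drawn independently as in Step 0. Everything computed up to time $t$ is then a function of $c_0,\dots,c_t$ and is independent of the later increments.

**Lemma 3.1** *The probabilities that $z^\ell$ fails the test (2.2) in Algorithm R and in the forward process differ by at most $N^{-3/2}$.*

*Proof:* In both experiments the outcome is the same function of $(\ell,\xi_1,\dots,\xi_\ell,c_\ell)$, and $(\ell,\xi_1,\dots,\xi_\ell)$ has the same law. Given these variables, $c_\ell$ has law $\mathcal N(0,\sigma^2I)$ in the algorithm. In the forward process it has law $\mathcal N(W,\sigma^2I)$, where $W:=\xi_1+\dots+\xi_\ell$. The total variation distance between these laws is at most $\|W\|/(\sigma\sqrt{2\pi})$. Finally, $\mathbb E\|W\|\le\delta\sqrt{2Tn}\le\sqrt2N^{-5/2}$ and $1/\sigma\le N$. $\square$

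For a feasible branch $S$, define its *gap* by
$$\gamma(S,c):=v(S,c)-\min\{v(S',c)\mid S'=S\text{ or }S'\text{ is adjacent to }S\}\ge0 .$$
In the forward process put
$$\gamma_t:=\gamma(S_t,c_t),\qquad v_t:=f_{c_t}(z^t),\qquad V_t:=\mathbb E\,v_t .$$
Steps 1 and 2 ensure that

$$
v_t\le f_{c_t}(z)\quad\text{for every point } z \text{ stored before time } t. \tag{3.1}
$$

**Lemma 3.2** *In the forward process, for all integers $t\ge0$ and $\tau\ge1$,*

$$\mathbb E\,\gamma_t\le V_t-V_{t+1}, \tag{3.2}$$

$$\mathbb E\,\|z^{t+\tau}-z^t\|\le\frac{\sqrt{2\pi}}{\delta\sqrt\tau}\,(V_t-V_{t+2\tau}). \tag{3.3}$$

*Moreover, if $\mathcal I$ is a set of $T$ consecutive integers in $[0,2T]$ and $\tau\le2T$, then*

$$\frac1T\sum_{t\in\mathcal I}(V_t-V_{t+\tau})\le\frac{\tau N^2}{T}. \tag{3.4}$$

*Proof:* At time $t$ a point $\tilde z$ with $f_{c_t}(\tilde z)=v_t-\gamma_t$ is stored. By (3.1),
$$v_{t+1}\le v_t-\gamma_t+\xi_{t+1}^T\tilde z .$$
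The last term has mean zero, which proves (3.2). In particular, $V_t$ is nonincreasing.

Next let $s:=t+\tau$ and $\xi:=c_{s+\tau}-c_s$, and put
$$\Gamma_1:=f_{c_s}(z^t)-v_s,\qquad \Gamma_2:=f_{c_{s+\tau}}(z^s)-v_{s+\tau}.$$
Both are nonnegative by (3.1). Their means are $V_t-V_s$ and $V_s-V_{s+\tau}$. The point $z^t$ is still stored at time $s+\tau$, so
$$v_s+\xi^Tz^s-\Gamma_2=v_{s+\tau}\le f_{c_{s+\tau}}(z^t)=v_s+\Gamma_1+\xi^Tz^t .$$
Hence
$$\Gamma_1+\Gamma_2\ge\max\{0,\ \xi^T(z^s-z^t)\}.$$
The vector $\xi\sim\mathcal N(0,\tau\delta^2I)$ is independent of $z^s-z^t$. The right side therefore has mean $\delta\sqrt{\tau/(2\pi)}\;\mathbb E\|z^s-z^t\|$, and (3.3) follows.

For $t\le4T$, A1 gives
$$|V_t|\le N+N\,\mathbb E\|c_t\|\le N+N\sqrt{2N}\le N^2/2 .$$
The nonnegative decrements $V_s-V_{s+1}$, $s<4T$, thus sum to at most $N^2$. Each occurs at most $\tau$ times in the sum in (3.4). $\square$

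### 3.3 Active set identification

**Definition 3.1** Let $z$ solve a subproblem $P(A,c)$, with multiplier vector $\lambda$. An index $k\in\mathcal C$ is *$\rho$-weak* at $(z,c)$ if
$$a_k(z)\le\rho\quad\text{and}\quad|\lambda_k|\le N^7\rho .$$

The next lemma shows that only the weak indices are undecided near a point with a small gap.

**Lemma 3.3** *Let $0<\rho\le N^{-6}$ and $\|c\|\le N$. Let $S$ be a branch with $\gamma(S,c)\le\rho^2$, let $z$ solve $P(S,c)$, and let $w$ be the number of $\rho$-weak indices at $(z,c)$.*

*(i) If $w=0$, then $z$ satisfies (2.2).*

*(ii) There is a family $\mathcal A$ of at most $2^w$ selections, determined by $S,z,c,\rho$, with the following property. Whenever $\hat z$ solves $P(\hat S,\hat c)$ for some branch $\hat S$ and*
$$\|\hat c\|\le N,\qquad\|\hat c-c\|\le\rho,\qquad\|\hat z-z\|\le\rho,$$
*the point $\hat z$ solves $P(A,\hat c)$ for some $A\in\mathcal A$.*

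*Proof:* Consider a pair $\{k,k'\}$ that contains no weak index, with $k\in S$. We say that it has type I if $a_{k'}(z)>\rho$, and type II otherwise. We claim that

$$\lambda_k>N^7\rho\quad\text{and}\quad\lambda_{k'}>N^7\rho\qquad\text{for every pair of type II.} \tag{3.5}$$

Both multipliers exceed $N^7\rho$ in absolute value, since neither index is weak. Also $\lambda_{k'}\ge0$, since $k'\notin S$. It remains to find the sign of $\lambda_k$.

Apply Lemma 2.1(ii) with $u_k=\rho$, $u_{k'}=-a_{k'}(z)$, and all other components zero. The resulting point is feasible for the adjacent branch in which $k'$ replaces $k$. Since $\lambda_{k'}a_{k'}(z)=0$ and $\|u\|^2\le2\rho^2$, the bound on the gap gives
$$-\rho^2\le\rho\lambda_k+4N^6\rho^2 .$$
Thus $\lambda_k\ge-N^7\rho$, and (3.5) follows. If $w=0$, every pair with $a_k(z)=a_{k'}(z)=0$ has type II. This proves (i).

For (ii), let $\mathcal A$ consist of the selections that

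- agree with $S$ on the pairs of type I,
- contain both indices of each pair of type II, and
- contain exactly one index of each remaining pair.

There are at most $w$ remaining pairs, so $|\mathcal A|\le2^w$.

Let $\hat\lambda$ and $\hat{\mathcal L}$ be the multiplier vector and the Lagrangian at $(\hat z,\hat c)$. A constraint active at $\hat z$ has value at most $2\rho$ at $z$, so $\hat\lambda$ is supported on $\mathcal K(z)$. We have
$$\sum_k(\lambda_k-\hat\lambda_k)\nabla a_k(z)=\nabla\hat{\mathcal L}(z)+c-\hat c .$$
By Lemma 2.1(i), the right side has norm at most $N^4\rho+\rho$. Hence A3 gives $\|\lambda-\hat\lambda\|\le2N^5\rho$.

By (3.5), both multipliers of a pair of type II are then positive at $\hat z$, so both constraints are active there. For a pair of type I we have $a_{k'}(\hat z)>0$, so $k\in\hat S$. Let $A$ be the union of $\hat S$ and the pairs of type II. Then $A\in\mathcal A$ and $\hat z\in\mathcal F_A\subseteq\mathcal F_{\hat S}$. Therefore $\hat z$ solves $P(A,\hat c)$. $\square$

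For a fixed selection, many weak indices are very unlikely. This is where we use that $G$ and $H$ are affine.

**Lemma 3.4** *Fix a selection $A$, an integer $r\ge1$ and $0<\rho\le N^{-6}$. Let $c\sim\mathcal N(\bar c,\nu^2I)$, with $\bar c$ arbitrary. The probability that $\|c\|\le N$ and $P(A,c)$ has a solution with at least $2r-1$ indices that are $\rho$-weak is at most $(N^{10}\rho/\nu)^r$.*

*Proof:* Among $2r-1$ indices there is a set $I$ of $r$ indices with either $I\subseteq A$ or $I\cap A=\emptyset$. Fix such a set. Let $E_I$ be the closed set of those $c$ with $\|c\|\le N$ for which $P(A,c)$ has a solution at which all indices of $I$ are $\rho$-weak.

We may assume $E_I\neq\emptyset$. By A3, the constant vectors $\nabla a_k$, $k\in I$, then span a subspace $U$ of dimension $r\le N$. Take $c,\hat c\in E_I$ in the same translate of $U$, with corresponding solutions $z,\hat z$ and multipliers $\lambda,\hat\lambda$. Write
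$$\hat c-c=\sum_{k\in I}\theta_k\nabla a_k,\qquad\mu:=\max_{k\in I}|\theta_k| ,$$
and put $\theta_k:=0$ for $k\notin I$. We show that, on almost every translate of $U$,

$$\mu\le N^8\rho. \tag{3.6}$$

*Case I: $I\subseteq A$.* The function $f_{\hat c}-f_c$ is constant on $\mathcal F_A$, so the solution set is the same throughout the translate. On almost every translate it is a single point. Then $\hat z=z$ and $\hat\lambda=\lambda+\theta$ by (2.1). Hence $\mu\le2N^7\rho$.

*Case II: $I\cap A=\emptyset$.* Exchanging $c$ and $\hat c$ if necessary, assume that $\theta_k=-\mu$ for some $k\in I$. Apply Lemma 2.1(ii) at $z$ with the vector $\hat c$ and the multipliers $\lambda+\theta$. Take $u_k=2N\rho$ and all other components of $u$ zero. Since $k\notin A$, the resulting point lies in $\mathcal F_A$. The optimality of $\hat z$ gives
$$f_{\hat c}(\hat z)-f_{\hat c}(z)\le2N\rho\,(N^7\rho-\mu)+8N^8\rho^2 .$$
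On the other hand, the optimality of $z$ gives
$$f_{\hat c}(\hat z)-f_{\hat c}(z)\ge\sum_{i\in I}\theta_i\big(a_i(\hat z)-a_i(z)\big)\ge-N\mu\rho ,$$
because $a_i(z)$ and $a_i(\hat z)$ lie in $[0,\rho]$. Together these yield $\mu\le10N^7\rho$, and (3.6) is proved.

By (3.6) and $\|\nabla a_k\|\le1$, almost every translate of $U$ meets $E_I$ in a set of $r$-dimensional volume at most $(N^8\rho)^r$. The conditional density of $c$ on a translate is at most $\nu^{-r}$. Hence $\mathbb P(c\in E_I)\le(N^8\rho/\nu)^r$. There are at most $(2m)^r\le N^{2r}$ choices of $I$. $\square$

### 3.4 Finite termination

We now apply these lemmas on a sequence of shrinking time scales.

**Theorem 3.1** *Suppose that the data are $N$-regular and $c\sim\mathcal N(0,\sigma^2I)$ with $1/N\le\sigma\le1$. Let*
$$J:=2+\left\lfloor\frac{\log(2m)}{\log(2\log_2N)}\right\rfloor,\qquad T:=N^{62J}.$$
*Then Algorithm R, started from a feasible point that does not depend on $c$ and with its subproblems solved globally, returns an exact B-stationary point of $(P_c)$ with probability at least $1-1/N$. The probability is over $c$ and the random choices of the algorithm. The number of subproblems is at most*
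$$2(m+1)T=N^{O(1+\log m/\log\log N)} .$$

*Proof:* We work with the forward process.

*Checkpoints.* Put $R:=N^{31}$, so that $T=R^{2J}$. For $j=1,\dots,J$ define
$$\tau_j:=R^{2(J-j)},\qquad\nu_j:=\delta\sqrt{\tau_j}=N^{-3}R^{-j},\qquad\rho_j:=N^{13}\nu_j .$$
Then $\rho_j\le N^{-6}$ and $\tau_j/T=N^6\nu_j^2$. Let
$$t_J:=\ell,\qquad t_j:=t_{j+1}-\tau_j\quad(j=J-1,\dots,1).$$
Since $\sum_j\tau_j\le T$, each $t_j$ is uniform on $T$ consecutive integers in $[0,2T]$ and is independent of the walk. Let $w_j$ be the number of $\rho_j$-weak indices at $(z^{t_j},c_{t_j})$.

*Typical behavior at the checkpoints.* Consider the conditions

$$\|c_{t_j}\|\le N,\qquad\gamma_{t_j}\le\rho_j^2\qquad(j\le J), \tag{3.7}$$

$$\|c_{t_{j+1}}-c_{t_j}\|\le\rho_j,\qquad\|z^{t_{j+1}}-z^{t_j}\|\le\rho_j\qquad(j<J). \tag{3.8}$$

The Gaussian moments satisfy
$$\mathbb E\|c_{t_j}\|^8\le(1+2N^{-6})^4\,n(n+2)(n+4)(n+6)\le2N^4,$$
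$$\mathbb E\|c_{t_{j+1}}-c_{t_j}\|\le N\nu_j .$$
Lemma 3.2 gives
$$\mathbb E\,\gamma_{t_j}\le\frac{N^2}{T}\le N^8\nu_j^2,\qquad
\mathbb E\|z^{t_{j+1}}-z^{t_j}\|\le\frac{\sqrt{2\pi}}{\nu_j}\cdot\frac{2\tau_jN^2}{T}\le N^9\nu_j .$$
By Markov's inequality, the four conditions fail with probabilities at most $2N^{-4}$, $N^{-18}$, $N^{-12}$ and $N^{-4}$, respectively. Thus (3.7) and (3.8) hold for all $j$, except with probability at most $4JN^{-4}$.

*The number of weak indices contracts.* Fix $j<J$ and condition on $\ell$ and $c_0,\dots,c_{t_j}$. Suppose that (3.7) holds at $t_j$. The number $w_j$ is now fixed. So is the family $\mathcal A_j$ that Lemma 3.3 provides at time $t_j$ with $\rho=\rho_j$. The vector $c_{t_{j+1}}$ has conditional law $\mathcal N(c_{t_j},\nu_j^2I)$.

Let $b:=\log_2N$ and $r:=\lfloor w_j/(4b)\rfloor+1$. Then
$$|\mathcal A_j|\le2^{w_j}\le N^{4r},\qquad N^{10}\rho_{j+1}/\nu_j=N^{-8}.$$
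Call level $j$ *exceptional* if $\|c_{t_{j+1}}\|\le N$ and, for some $A\in\mathcal A_j$, the problem $P(A,c_{t_{j+1}})$ has a solution with at least $2r-1$ indices that are $\rho_{j+1}$-weak. By Lemma 3.4, this has conditional probability at most
$$N^{4r}N^{-8r}\le N^{-4}.$$

Now suppose that (3.7) and (3.8) hold for all $j$ and that no level is exceptional. By Lemma 3.3(ii), $z^{t_{j+1}}$ solves $P(A,c_{t_{j+1}})$ for some $A\in\mathcal A_j$. Therefore
$$w_{j+1}\le2r-2\le\frac{w_j}{2b}\qquad(j<J).$$

*Conclusion.* Since $w_1\le2m$, the choice of $J$ gives $w_J\le2m(2b)^{1-J}<1$. Hence $w_J=0$, and $z^\ell$ satisfies (2.2) by Lemma 3.3(i).

The forward process thus fails with probability at most $5JN^{-4}\le5N^{-3}$, as $J\le N$. By Lemma 3.1, Algorithm R fails with probability at most $5N^{-3}+N^{-3/2}\le1/N$. $\square$

**Corollary 3.1** *Under the assumptions of Theorem 3.1, suppose that $f$ and the components of $g$ are convex and $h$ is affine. Then all subproblems are convex programs, and every returned point is a local minimizer of $(P_c)$.*

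*In particular, let $n\ge 3$ and consider*
$$\min\ \tfrac12z^TQz+(q+c)^Tz\quad\text{s.t.}\quad z\in[0,1]^n,\quad z_{2i-1}z_{2i}=0\ \ (i=1,\dots,m),$$
*where $Q$ is symmetric positive semidefinite and the entries of $Q$ and $q$ lie in $[-1,1]$. If $\sigma\le1$ and $1/\sigma$ is polynomially bounded in $n$, an exact local minimizer is found with probability at least $1-n^{-2}$ by solving $n^{O(\log n/\log\log n)}$ convex quadratic programs.*

*Proof:* A point satisfying (2.2) is a KKT point, hence a minimizer, of every branch subproblem for which it is feasible. The feasible regions of these subproblems cover a neighborhood of the point in $\mathcal F$. The displayed problem is $N$-regular with $N=\max\{16n^2,\lceil1/\sigma\rceil\}$. $\square$

**Remark 3.1** The condition number of $Q$ plays no role in Corollary 3.1. Also, the perturbation does not remove lower-level degeneracy. A pair with $G_i=H_i=0$ and two positive multipliers can occur at the solution with positive probability.

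## 4 Further Discussions

### 4.1 Linear and concave objectives

Several scales were needed because an improving change of branch may move the solution very little. When the solutions are vertices, one scale is enough. The next theorem covers linear programs with complementarity constraints under A1–A3.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, suppose that $f$ is concave and $g,h$ are affine. Then Algorithm R with $T=N^{16}$ returns an exact B-stationary point of $(P_c)$ with probability at least $1-1/N$, after at most $2(m+1)N^{16}$ subproblems.*

*Proof:* Consider the forward process. Almost surely every feasible subproblem has a unique solution, which is a vertex by concavity. At a vertex $z$ there are $n$ independent active constraints, and by A3 they make up all of $\mathcal K(z)$. A different vertex $\tilde z$, of any branch, must therefore have an active constraint outside $\mathcal K(z)$. Hence $\|\tilde z-z\|\ge1/N$.

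Let $p_t$ be the probability that $z^t$ violates (2.2). In that event $z^t$ is feasible for an adjacent branch but is not a KKT point of its subproblem. Step 3 then stores a vertex $\tilde z\ne z^t$ with $f_{c_t}(\tilde z)<v_t$. By (3.1),
$$v_{t+1}\le v_t+\xi_{t+1}^Tz^t+\min\{0,\ \xi_{t+1}^T(\tilde z-z^t)\}.$$
Outside that event the inequality holds without the last term. Taking expectations gives
$$V_t-V_{t+1}\ge\frac{p_t\,\delta}{N\sqrt{2\pi}} .$$
By (3.4), the failure probability at time $\ell$ is at most $\sqrt{2\pi}N^3/(T\delta)=\sqrt{2\pi}N^{-2}$. Adding the error $N^{-3/2}$ from Lemma 3.1 gives at most $1/N$. $\square$

### 4.2 Necessity of the perturbation

Call a method a *subproblem method* if it learns about $f$ only through the following operations:

- solving a problem $P(A,c)$ of its choice, including its value and multipliers;
- evaluating $f$ and $\nabla f$ at a feasible point.

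For the unperturbed problem $(P_0)$, it must output a solution of some $P(A,0)$ that passes the test (2.2). Algorithm R is such a method.

We use a known result: finding a local minimum of a function on the $m$-dimensional hypercube with probability $2/3$ requires $\Omega(2^{m/2}/m^2)$ evaluations in the worst case (Aaronson [1], sharpening Aldous [2]). By breaking ties and rescaling monotonically, one may take the function to be injective with values in $[0,1]$.

**Proposition 4.1** *There is a family of $16m^2$-regular problems $(P_0)$ on which every randomized subproblem method with success probability $2/3$ needs $\Omega(2^{m/2}/m^4)$ operations in the worst case. The objectives in this family are in general nonconvex.*

*Proof:* Let $\psi:\{-1,1\}^m\to[0,1]$ be injective. Extend it to $s\in\{-1,0,1\}^m$ as follows. If $s$ has one zero, $\psi(s)$ is the average over its two completions. If $s$ has two or more zeros, $\psi(s)$ is their number. On the region $0\le x,y\le1$, $x^Ty=0$, define
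$$f(x,y):=\sum_{s\in\{-1,0,1\}^m}\psi(s)\prod_{i=1}^mp_{s_i}(x_i,y_i),$$
where $p_1(x_i,y_i)=x_i$, $p_{-1}(x_i,y_i)=y_i$ and $p_0(x_i,y_i)=1-x_i-y_i$.

On $\mathcal F$ the products are nonnegative and sum to one, so $|f|\le m$. Within distance $1/(16m^2)$ of $\mathcal F$ we have $\prod_i\sum_{s_i}|p_{s_i}|\le2$. There the first and second partial derivatives of $f$ are bounded by $4m$ and $8m$. The nearly active constraints are bounds on distinct variables. Thus the data are $16m^2$-regular.

Each $\mathcal F_A$ is a cube on which $f$ is multilinear, with vertex values $\psi(x-y)$. Adjacent vertices have different values, so every solution of $P(A,0)$ is a vertex.

A vertex at which $x-y$ has a zero entry is not B-stationary. Indeed, one of the two ways of filling that entry lowers $\psi$, and $f$ is affine along the corresponding feasible edge. A vertex without zero entries is B-stationary only if $x-y$ is a local minimum of $\psi$ on $\{-1,1\}^m$.

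On a branch, $f$ and $\nabla f$ depend only on the values of $\psi$ on $\{-1,1\}^m$ within Hamming distance two of the sign vector of that branch. Each operation can therefore be simulated by at most $(m+1)^2$ evaluations of $\psi$. The cited lower bound completes the proof. $\square$

### 4.3 Choice of the parameters

The regularity constant and the noise level need not be known. Run Algorithm R with $N=16,32,64,\dots$ and $T$ as in Theorem 3.1, and stop at the first returned point. That point is always B-stationary.

Let $N_0$ be any integer for which the assumptions of Theorem 3.1 hold. They also hold for every larger integer. Hence the procedure terminates almost surely. With probability at least $1-1/N_0$, it uses $N_0^{O(1+\log m/\log\log N_0)}$ subproblems in total.

## 5 Conclusions

We have given a quantitative form of the finite termination sought in [13]. Under the size, smoothness and uniform LICQ conditions A1–A3, and after a Gaussian perturbation of the linear term, quasi-polynomially many globally solved subproblems yield an exact B-stationary point with high probability. The same class of problems is exponentially hard for subproblem methods in the worst case. For convex data, the result gives exact local minimizers through convex programming alone.

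The bounds count exactly solved subproblems in real arithmetic. The exponents were not optimized, and we make no claim about practical performance. We have not proved a polynomial bound for general objectives, nor a superpolynomial lower bound in the smoothed model. It also remains open whether A3 can be dropped when the constraints are perturbed as well.
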